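# A short proof of the oracle property of sparse penalized fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

He *et al.* (2021) identify subgroups in regression by combining a concave fusion penalty with a concave sparsity penalty. Their main theorem says that the oracle estimator is a local minimizer of this objective with probability tending to one, and has error $O_p(\sqrt{d/N})$, where $d$ is the submodel dimension and $N$ the smallest subgroup size. We derive both conclusions from one algebraic identity and one directional derivative. We assume a lower eigenvalue bound, separated subgroups, a restriction on weak signals, and a sufficiently large fusion tuning parameter. The errors are either sub-Gaussian, with a bounded fixed design and $K$ subgroups satisfying $\log K=O(d)$, or obey a second-moment condition, with $K$ bounded. In the identity the sparsity penalty cancels exactly, so no projection, dual certificate, or support recovery argument is needed.

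**KEYWORDS**
concave penalty, heterogeneity, oracle property, penalized fusion

## 1 | INTRODUCTION

Patients with the same cancer may follow different regression models. Penalized fusion searches for such subgroups by giving each subject a coefficient vector and penalizing all pairwise differences. To handle high-dimensional imaging features, He *et al.* (2021) add a sparsity penalty, fit blocks of covariates separately, and average the fits. Their main result, Theorem 1, is the oracle property of each block's estimator.

Two techniques are in common use for results of this type. For concave fusion, Ma and Huang (2017) and Ma *et al.* (2020) replace a candidate parameter by its subgroup means and control the change in the objective by Taylor expansion. Taking means can increase a concave sparsity penalty, so here that route requires a further estimate. For convex clustering, Panahi *et al.* (2017) and Sun *et al.* (2021) construct subgradients that solve the optimality equations. Yagishita and Gotoh (2021) and Armacki *et al.* (2022) extend the construction to smooth convex losses. It is short, but without convexity it certifies only stationarity.

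In this article, we average values of the objective instead of parameters. Each member of a subgroup supplies a candidate for the common coefficient vector, and no candidate beats the oracle. Averaging these comparisons reproduces the sparsity penalty exactly and leaves one term per pair of subjects, which that pair's fusion penalty dominates. The rate then follows by moving the oracle slightly toward its target.

Several ingredients have precedents. The gradient threshold in Lemma 1 is the strict form of that in Armacki *et al.* (2022, Theorem 1). Dominating a Lipschitz term by a nonsmooth penalty is the exact penalty principle (Clarke, 1983). Lemma 2 tests optimality in the direction of the target, as in Loh and Wainwright (2015), and separates strong from weak coefficients, as in Wang *et al.* (2014). Huang and Xie (2007) obtain a rate for the global SCAD minimizer after first proving consistency, a step not needed here. We have not seen the averaging identity used for this problem.

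One limitation should be stated at the outset. He *et al.* place their conditions and proofs in a supplement that was not available to us. We prove both conclusions of their Theorem 1 under the explicit conditions below, which are modeled on Ma *et al.* (2020). We have not been able to compare the two lists of conditions item by item, and our comparison of proofs is with the techniques just described.

## 2 | METHODS

### 2.1 | Penalized fusion in a submodel

The covariates are split into blocks $A_1,\dots,A_{B_n}$ of common size $d=|A_1|$. Fix one block and omit its index. Subject $i$ has response $y_i$ and covariates $\mathbf x_i\in\mathbb R^d$. Let $p_1$ and $p_2$ be penalties with tuning parameters $\lambda_1$ and $\lambda_2$, and put
$$
\ell_i(\alpha)=\tfrac12(y_i-\mathbf x_i^{\mathrm T}\alpha)^2,\qquad R(\alpha)=\sum_{j=1}^d p_1(|\alpha_j|).
$$
Objective (4) of He *et al.* is
$$
Q(\theta)=\sum_{i=1}^n\{\ell_i(\theta_i)+R(\theta_i)\}+\sum_{i<m}p_2(\|\theta_i-\theta_m\|).
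$$

Let $\mathcal G_1,\dots,\mathcal G_K$ be the true subgroups, regarded as nonrandom, with sizes $n_k$ and $N=|\mathcal G_{\min}|=\min_kn_k$. The oracle objective, their (13), is $\sum_kF_k(\alpha_k)$, where
$$
F_k(\alpha)=\sum_{i\in\mathcal G_k}\ell_i(\alpha)+n_kR(\alpha).
$$
An *oracle estimator* sets $\widehat\theta_i^{\rm or}=\widehat\alpha_k$ for $i\in\mathcal G_k$, where $\widehat\alpha_k$ minimizes $F_k$. It need not be unique.

Let $\alpha_k^*$ be the population least squares coefficient of subgroup $k$ in this submodel, which may be underfitted. For $i\in\mathcal G_k$, put $\theta_i^*=\alpha_k^*$ and $\epsilon_i=y_i-\mathbf x_i^{\mathrm T}\alpha_k^*$. Write $\mathbf X_k$ and $\boldsymbol\epsilon_k$ for the design matrix and error vector of subgroup $k$, and $\Pi_k$ for the orthogonal projection onto the column space of $\mathbf X_k$. Finally, let
$$
b_n=\min_{k\ne k'}\|\alpha_k^*-\alpha_{k'}^*\|,\qquad D=d+\log K,\qquad \delta_n=\sqrt{D/N},
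$$
with $b_n=\infty$ if $K=1$.

### 2.2 | Statistical properties

Below, $c$, $C$, and $\gamma$ are positive constants. Dimensions, coefficients, and tuning parameters may vary with $n$.

**A1 (penalties).** For $l=1,2$, the function $p_l$ is nondecreasing and concave on $[0,\infty)$ and constant on $[\gamma\lambda_l,\infty)$. It vanishes at zero and has right derivative $\lambda_l$ there.

**A2 (design).** There are numbers $\kappa_k\ge cN$ such that, with probability tending to one, $\lambda_{\min}(\mathbf X_k^{\mathrm T}\mathbf X_k)\ge\kappa_k$ for all $k$.

**A3 (errors).** One of the following holds.

* (i) The design is fixed, $\|\mathbf x_i\|\le C\sqrt d$, and $P(|\sum_iu_i\epsilon_i|>t)\le2e^{-ct^2}$ for all unit vectors $u\in\mathbb R^n$ and all $t>0$.
* (ii) $K$ is bounded, $\kappa_k\ge cn_k$, and $\max_{i\in\mathcal G_k}\|\mathbf x_i\|=O_p(\sqrt{n_k})$. The subjects are independent, with $E(\mathbf x_i\epsilon_i)=0$ and $E\|\mathbf x_i\epsilon_i\|^2\le Cd$.

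**A4 (weak signals).** Call $\alpha_{kj}^*$ *weak* if $0<|\alpha_{kj}^*|<(\gamma+2n_k/\kappa_k)\lambda_1$, and let $s_k$ count the weak coefficients of subgroup $k$. Then $\max_k n_k^2\lambda_1^2s_k/\kappa_k=O(d)$.

**A5 (fusion tuning).** $\lambda_2/\delta_n\to\infty$.

**Theorem 1.** *Assume A1–A5 and $b_n>a\lambda_2$ for some constant $a>\gamma$. With probability tending to one, an oracle estimator exists and every oracle estimator is a local minimizer of $Q$. For any choice of $\widehat\theta^{\rm or}$, there is a local minimizer $\widehat\theta$ of $Q$ with*
$$
P(\widehat\theta=\widehat\theta^{\rm or})\to1\qquad\text{and}\qquad\sup_i\|\widehat\theta_i-\theta_i^*\|=O_p(\delta_n).
$$
*If $K$ is bounded, or more generally if $\log K=O(d)$, the rate is $O_p(\sqrt{|A_1|/|\mathcal G_{\min}|})$.*

The complete proof is in the Supporting Information at the end of this article.

#### 2.2.1 | Remarks

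Condition A1 covers SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). Conditions A1, A2, and A3(i) correspond to (C1)–(C3) of Ma *et al.* (2020).

Condition A3(ii) is intended for random designs and underfitted submodels. There $E(\mathbf x_i\epsilon_i)=0$ is the normal equation defining $\alpha_k^*$, and $E(\epsilon_i\mid\mathbf x_i)$ need not vanish. Given A2, the bound on $\|\mathbf x_i\|$ holds if the covariates are bounded or if $\lambda_{\max}(\mathbf X_k^{\mathrm T}\mathbf X_k)=O_p(n_k)$.

When $\kappa_k\ge cn_k$, Condition A4 follows from the usual minimum signal assumption that the nonzero coefficients exceed a large multiple of $\lambda_1$, since then $s_k=0$. It also holds for arbitrary coefficients if $\lambda_1=O(n^{-1/2})$. We need neither a lower bound on $\lambda_1$ nor convexity of $F_k$.

## 3 | EXAMPLES

The first two examples show that the restrictions on $a$ and $K$ are not artifacts of the proof. The third concerns the averaging weights. All use SCAD and satisfy A1–A5. By (S5) below, their oracle coefficients lie where $p_1$ is flat with probability tending to one, and so equal the subgroup least squares estimates.

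**Example 1 ($a>\gamma$ is needed).** Take $d=1$, $x_i=1$, independent standard normal errors, two equal subgroups, and $\lambda_1=\lambda_2=n^{-1/4}$. Let $\alpha_1^*=1$ and $\alpha_2^*=1+\gamma\lambda_2+1/n$, so that $b_n>\gamma\lambda_2$. With probability tending to $1/2$, we have $0<\widehat\alpha_2-\widehat\alpha_1<\gamma\lambda_2$. Moving the second subgroup toward the first by $t$ then lowers the fusion penalty at first order and changes the other terms by $O(t^2)$. On this event the oracle is not a local minimizer.

**Example 2 ($\log K$ is needed).** Use the same design and errors, with $K=N$ subgroups of size $N$, $\alpha_k^*=k$, and $\lambda_1=\lambda_2=N^{-1/4}$. The largest error of the $K$ subgroup means is asymptotic in probability to $\sqrt{2\log K/N}$, which is not $O_p(N^{-1/2})$.

**Example 3 (averaging weights).** Take two equal subgroups with $y_i=\pm x_{i1}+e_i$. Here $x_{i1}$ and $x_{i2}$ are jointly standard normal with correlation $\rho\in(0,1)$, and $e_i$ is independent standard normal noise. Let each covariate form a block, and set $\lambda_1=\lambda_2=n^{-1/4}$. The targets are $\pm1$ in block 1 and $\pm\rho$ in the underfitted block 2.

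Write $\widehat{\mathbf y}_{(1)},\widehat{\mathbf y}_{(2)}$ for the oracle fits and $\mathbf r=\mathbf y-\widehat{\mathbf y}_{(1)}$. Since $\mathbf r\perp\widehat{\mathbf y}_{(1)}$, the weight criterion $\|\mathbf y-(1-w)\widehat{\mathbf y}_{(1)}-w\widehat{\mathbf y}_{(2)}\|^2$ has derivative $-2\mathbf r^{\mathrm T}\widehat{\mathbf y}_{(2)}$ at $w=0$. Given the covariates, the two sums $\sum_{i\in\mathcal G_k}x_{i2}r_i$ formed from the least squares residuals are independent centered normals with variances $\{1-\rho^2+o_p(1)\}n/2$. The block 2 slopes converge to $\pm\rho$, so $n^{-1/2}\mathbf r^{\mathrm T}\widehat{\mathbf y}_{(2)}$ is asymptotically centered normal with variance $\rho^2(1-\rho^2)$. Hence block 2 receives positive weight with probability tending to $1/2$.

## 4 | DISCUSSION

The local minimality argument is deterministic and uses no property of the sparsity penalty except that all subjects share it. Lemma 1 therefore holds, with the same proof, for any real-valued $R$ and any continuously differentiable losses. For other response types, what remains is to bound the oracle's error and the individual gradients.

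Like the original theorem, ours concerns a particular local minimizer and does not say that an algorithm finds it. He *et al.* also state a second theorem, under an additional condition C5, that underfitted submodels receive exactly zero weight with probability tending to one. We do not prove that separate result. Example 3 shows that it does not follow from the assumptions of Theorem 1 above.

## SUPPORTING INFORMATION

### S1 | Two deterministic lemmas

**Lemma 1.** *Assume A1, and let $\widehat\alpha_k$ be a local minimizer of $F_k$ for each $k$. Suppose that, for all $k\ne k'$ and all $i,m$ in a common subgroup $\mathcal G_k$, respectively,*
$$
\|\widehat\alpha_k-\widehat\alpha_{k'}\|>\gamma\lambda_2,\qquad\|\nabla\ell_i(\widehat\alpha_k)-\nabla\ell_m(\widehat\alpha_k)\|<n_k\lambda_2.\tag{S1}
$$
*Then $\widehat\theta$, defined by $\widehat\theta_i=\widehat\alpha_k$ for $i\in\mathcal G_k$, is a local minimizer of $Q$.*

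*Proof.* For $i,m\in\mathcal G_k$, put $\phi_{im}=(\ell_i-\ell_m)/n_k$. With all indices ranging over $\mathcal G_k$,
$$
\sum_i\{\ell_i(\theta_i)+R(\theta_i)\}=\frac1{n_k}\sum_mF_k(\theta_m)+\sum_{i<m}\{\phi_{im}(\theta_i)-\phi_{im}(\theta_m)\},\tag{S2}
$$
because the last sum equals $n_k^{-1}\sum_{i,m}\{\ell_i(\theta_i)-\ell_i(\theta_m)\}$.

By (S1), we can choose $L<\lambda_2$ larger than every $\|\nabla\phi_{im}(\widehat\alpha_k)\|$. Then $\phi_{im}$ is $L$-Lipschitz near $\widehat\alpha_k$, and $p_2(t)\ge Lt$ for small $t\ge0$. So for $\theta$ near $\widehat\theta$ and $i,m\in\mathcal G_k$,
$$
F_k(\theta_m)\ge F_k(\widehat\alpha_k),\qquad\phi_{im}(\theta_i)-\phi_{im}(\theta_m)+p_2(\|\theta_i-\theta_m\|)\ge0,
$$
with equality in both at $\theta=\widehat\theta$. The fusion terms between subgroups are constant near $\widehat\theta$ by (S1). Substituting (S2) into $Q$ gives $Q(\theta)\ge Q(\widehat\theta)$. ∎

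**Lemma 2.** *Assume A1 and $\lambda_{\min}(\mathbf X_k^{\mathrm T}\mathbf X_k)\ge\kappa_k>0$. Every local minimizer $\widehat\alpha_k$ of $F_k$ satisfies*
$$
\|\mathbf X_k(\widehat\alpha_k-\alpha_k^*)\|\le2\|\Pi_k\boldsymbol\epsilon_k\|+2n_k\lambda_1\sqrt{s_k/\kappa_k}.
$$

*Proof.* Put $h=\widehat\alpha_k-\alpha_k^*$ and $v=\mathbf X_kh$, so that $\kappa_k\|h\|^2\le\|v\|^2$. Move from $\widehat\alpha_k$ to $\widehat\alpha_k-th$, with $t>0$ small. The loss changes by $t(\boldsymbol\epsilon_k-v)^{\mathrm T}v+O(t^2)$.

The penalty on coordinate $j$ cannot increase if $\alpha_{kj}^*=0$, because that coordinate shrinks. It cannot increase if $|\widehat\alpha_{kj}|>\gamma\lambda_1$, because $p_1$ is flat there. Let $J$ be the set of remaining coordinates. Since $p_1$ is $\lambda_1$-Lipschitz, local minimality gives, as $t\downarrow0$,
$$
\|v\|^2\le\boldsymbol\epsilon_k^{\mathrm T}v+n_k\lambda_1\sum_{j\in J}|h_j|.\tag{S3}
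$$
If $j\in J$ is not weak, then $|h_j|\ge|\alpha_{kj}^*|-\gamma\lambda_1\ge2n_k\lambda_1/\kappa_k$, and so $n_k\lambda_1|h_j|\le\kappa_kh_j^2/2$. Over the weak coordinates, $\sum|h_j|\le\sqrt{s_k}\|h\|$. Thus (S3) yields
$$
\|v\|^2\le\|\Pi_k\boldsymbol\epsilon_k\|\,\|v\|+\tfrac12\|v\|^2+n_k\lambda_1\sqrt{s_k/\kappa_k}\,\|v\|,
$$
which rearranges to the claim. ∎

### S2 | Proof of Theorem 1

On the event in A2, we have $d\le n_k$, and each $F_k$ is continuous and coercive, so an oracle estimator exists.

*Step 1: noise.* We claim that, with maxima over all $k$ and $i\in\mathcal G_k$,
$$
\max\|\Pi_k\boldsymbol\epsilon_k\|=O_p(\sqrt D),\qquad\max\frac{\|\mathbf x_i\epsilon_i\|}{\sqrt{n_k}}=O_p(\sqrt D),\qquad\max\frac{\|\mathbf x_i\|}{\sqrt{n_k}}=O_p(1).\tag{S4}
$$
The third bound is immediate from either version of A3.

Under A3(ii), $E\|\mathbf X_k^{\mathrm T}\boldsymbol\epsilon_k\|^2=E\sum_{i\in\mathcal G_k}\|\mathbf x_i\epsilon_i\|^2\le Cn_kd$. On the event in A2, $\|\Pi_k\boldsymbol\epsilon_k\|^2\le\|\mathbf X_k^{\mathrm T}\boldsymbol\epsilon_k\|^2/(cn_k)$. As $K$ is bounded, Markov's inequality gives the first two bounds.

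Under A3(i), we use the fact that the unit sphere of a $d$-dimensional Euclidean space has a $1/2$-net of at most $5^d$ points (Vershynin, 2018, Corollary 4.2.13). For such a net in the column space of $\mathbf X_k$, we have $\|\Pi_k\boldsymbol\epsilon_k\|\le2\max_u|u^{\mathrm T}\boldsymbol\epsilon_k|$. For $z\ge2$, union bounds give
$$
P\Big(\max_k\|\Pi_k\boldsymbol\epsilon_k\|^2>4zD/c\Big)\le2K5^de^{-zD}\le2e^{2-z},
$$
$$
P\big(\epsilon_i^2>z(n_k+\log K)/c\text{ for some }k\text{ and }i\in\mathcal G_k\big)\le2K^{-z}\sum_kn_ke^{-zn_k}\le2e^{1-z}.
$$
Since $\|\mathbf x_i\|^2\le C^2d$ and $d(n_k+\log K)\le n_kD$, (S4) follows.

*Step 2: rate.* Put $h_k=\widehat\alpha_k-\alpha_k^*$. Lemma 2, (S4), A4, and $\kappa_k\ge cN$ give, uniformly over all choices of the oracle,
$$
\max_k\|\mathbf X_kh_k\|=O_p(\sqrt D),\qquad\max_k\|h_k\|=O_p(\delta_n).\tag{S5}
$$

*Step 3: local minimality.* By A5, $\delta_n=o(\lambda_2)$. Hence
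$$
\min_{k\ne k'}\|\widehat\alpha_k-\widehat\alpha_{k'}\|\ge b_n-2\max_k\|h_k\|\ge\{a-o_p(1)\}\lambda_2.
$$
Also $\nabla\ell_i(\widehat\alpha_k)=-\mathbf x_i(\epsilon_i-\mathbf x_i^{\mathrm T}h_k)$ and $|\mathbf x_i^{\mathrm T}h_k|\le\|\mathbf X_kh_k\|$ for $i\in\mathcal G_k$. By (S4) and (S5),
$$
\max\frac{\|\nabla\ell_i(\widehat\alpha_k)\|}{n_k}\le\max\frac{\|\mathbf x_i\epsilon_i\|+\|\mathbf x_i\|\,\|\mathbf X_kh_k\|}{n_k}=O_p(\delta_n)=o_p(\lambda_2).
$$
Since $a>\gamma$, (S1) holds with probability tending to one, and Lemma 1 applies. Take $\widehat\theta=\widehat\theta^{\rm or}$ on this event, and any local minimizer of $Q$ otherwise (see the last remark below). The rate is (S5). ∎

### S3 | Remarks

*A smaller fusion parameter.* Condition A5 and the bound on $b_n$ enter only in Step 3. Under A3(i), $\max_i|\epsilon_i|=O_p(\sqrt{\log n})$. That step therefore also works if $(b_n-\gamma\lambda_2)/\delta_n\to\infty$ and $N\lambda_2/\sqrt{d(d+\log n)}\to\infty$.

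*A local oracle.* Suppose the oracle is understood as a suitable local minimizer of $F_k$, in the manner of Fan and Li (2001). Then A4 may be replaced by $(\beta-\gamma\lambda_1)/\delta_n\to\infty$, where $\beta$ is the smallest nonzero $|\alpha_{kj}^*|$. Indeed, $R(\alpha)\ge R(\alpha_k^*)$ on the closed ball of radius $\beta-\gamma\lambda_1$ about $\alpha_k^*$. A minimizer of $F_k$ over this ball thus has loss at most that of $\alpha_k^*$, which gives $\|\mathbf X_kh_k\|\le2\|\Pi_k\boldsymbol\epsilon_k\|$. So (S5) holds, all these minimizers are interior with probability tending to one, and Step 3 is unchanged.

*The exceptional event.* Under A1, $Q$ always has a minimizer, so $\widehat\theta$ is defined for every sample. Take a minimizing sequence along which each of the linear images $\mathbf x_i^{\mathrm T}\theta_i$, $\theta_{ij}$, and $\theta_i-\theta_m$ either converges or tends to infinity in norm. Those of the first kind converge, because the loss stays bounded. A linear map in finite dimensions has closed range and a linear right inverse on it, so an $o(1)$ correction makes all convergent images equal to their limits. The other images eventually lie where the penalties are flat, and the corrected sequence then attains the infimum.
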